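\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,microtype}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sM}{\mathsf M}
\newcommand{\sC}{\mathsf C}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\Nash}{\textsc{Nash}}
\title{A sharp tractability threshold for $N$-agent relative consumption--investment games with shared jump risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines when an equilibrium with constant portfolios can be computed efficiently in an $N$-agent consumption--investment game with relative performance concerns. The agents have power utilities with exponent $\gamma\in(0,1)$ and competition weight $\theta\in(0,1]$, short sales are excluded, and the coefficients of each agent lie in a fixed range. Poisson shocks may hit several agents at once, through their stocks or as uninsurable losses, and leave each of them at least a fraction $\epsilon_0$ of her wealth. Put
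$\kappa=\frac{\theta\gamma}{1-\gamma}\sinh^2\bigl(\frac\gamma4\ln\frac1{\epsilon_0}\bigr)$.
If $\kappa\le2$, a $u$-Nash equilibrium can be computed in time polynomial in the size of the market and in $\log(1/u)$, although uniqueness can fail as soon as $\kappa>1$. If $\kappa>2$ and the range of coefficients is wide enough, the problem is PPAD-complete, although time polynomial in $1/u$ still suffices. Without uninsurable losses, we prove hardness when $\epsilon_0$ is below the square of its critical value. If $1/\epsilon_0$ and the range may grow polynomially with $N$, inverse polynomial accuracy is already PPAD-hard. The question is motivated by \cite{JLWZ}.
\end{abstract}

\section{Introduction and main results}
Consider $N\ge2$ agents who trade on $[0,T]$. Agent $i$ has access to a bond with zero interest rate and to her own stock, whose return process is
\[
dR^i_t=b_i\,dt+\sigma_i\,dW^i_t+\sigma_i^0\,dW^0_t-\sum_{e=1}^m\eta_{ie}\,dM^e_t,\qquad \eta_{ie}\in[0,1].
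\]
Here $W^0,\dots,W^N$ are Brownian motions, $N^1,\dots,N^m$ are Poisson processes with intensities $\lambda_e>0$, and $M^e_t=N^e_t-\lambda_et$. These processes are independent, and $\mathbb G$ is their augmented filtration. We call $e$ a \emph{shock}. One shock may move several stocks, and it may also destroy an uninsurable fraction $\ell_{ie}\ge0$ of the wealth of agent $i$. It \emph{hits} agent $i$ if $(\eta_{ie},\ell_{ie})\ne(0,0)$. If she invests the proportion $\pi^i$ and consumes at the rate $c^i$ per unit of wealth, then
\begin{equation}\label{wealth}
\frac{dX^i_t}{X^i_{t-}}=\pi^i_t\,dR^i_t-c^i_t\,dt-\sum_{e=1}^m\ell_{ie}\,dN^e_t,\qquad X^i_0=x^i_0 .
\end{equation}
Shock $e$ thus multiplies her wealth by $w_{ie}(\pi^i_t)$, where $w_{ie}(p)=1-\ell_{ie}-p\eta_{ie}$. The wealth dynamics of Jiang, Li, Wei and Zheng \cite{JLWZ} are the case $m=N$, $\eta_{ie}=1_{\{i=e\}}$, $\ell=0$.

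\begin{definition}[Admissible controls]
Let $\epsilon_0\in(0,1)$, $\bar p=1-\epsilon_0$ and $I=[0,\bar p]$. The set $\mathcal A$ consists of the pairs $(\pi^i,c^i)$ in which $\pi^i$ is $\mathbb G$-predictable with values in $I$, and $c^i$ is positive, $\mathbb G$-progressively measurable and almost surely integrable on $[0,T]$.
\end{definition}

With bars denoting geometric averages over all agents, agent $i$ maximizes
\[
J_i=\frac1{\gamma_i}\E\left[\int_0^T\left(c^i_tX^i_t\,(\overline{c_tX_t})^{-\theta_i}\right)^{\gamma_i}dt+\varepsilon_i\left(X^i_T\,\overline{X_T}^{\,-\theta_i}\right)^{\gamma_i}\right],
\]
where $\gamma_i\in(0,1)$, $\theta_i\in[0,1]$ and $\varepsilon_i>0$.

\begin{definition}[Approximate Nash equilibrium]
A profile in $\mathcal A^N$ with finite payoffs is a $u$-Nash equilibrium if no agent $i$ can raise $J_i$ by more than $u$ by switching to another pair in $\mathcal A$, the control processes of the others being fixed.
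\end{definition}

The following assumption plays the role of the compact type space in \cite{JLWZ}. It does not restrict $N$, $m$ or the pattern in which shocks are shared, and the types need not converge.

\begin{assumption}\label{A}
The numbers $\gamma\in(0,1)$, $\theta\in(0,1]$, $\epsilon_0\in(0,1)$ and $K\ge1$ are rational, and for every agent $i$:
\begin{enumerate}
\item[(i)] $\theta_i\gamma_i\le\theta\gamma$, $(1-\theta_i)\gamma_i\le(1-\theta)\gamma$ and $\gamma_i\ge1/K$;
\item[(ii)] $w_{ie}(\bar p)\ge\epsilon_0$ for every shock $e$;
\item[(iii)] $\sigma_i,x^i_0,\varepsilon_i,T\in[1/K,K]$, $b_i\in(0,K]$, $\sigma^0_i\in[0,K]$, and the shocks that hit agent $i$ have total intensity at most $K$.
\end{enumerate}
\end{assumption}

The main example of (i) is $(\gamma_i,\theta_i)=(\gamma,\theta)$ for all $i$. Condition (ii) is automatic when $\ell=0$.

As in \cite{LS,JLWZ}, we look for equilibria with constant portfolios, while deviations range over all of $\mathcal A$. A vector $\pi=(\pi_1,\dots,\pi_N)\in I^N$ determines deterministic consumption rates $c^\pi$ through the explicit formula \eqref{cons} below. So only $\pi$ has to be found.

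\begin{definition}[The equilibrium problem]
The input of $\Nash(\gamma,\theta,\epsilon_0,K)$ is a market with rational coefficients satisfying Assumption \ref{A} and a rational $u\in(0,1)$, all written in binary with total length $\mathcal L$. The output is a rational $\pi\in I^N$ such that $(\pi,c^\pi)$ is a $u$-Nash equilibrium.
\end{definition}

Games of this kind are competitive versions of Merton's problem \cite{Merton}. For Brownian markets, Lacker and Zariphopoulou \cite{LZ} found the constant equilibrium in closed form. Lacker and Soret \cite{LS} added consumption, and Fu \cite{Fu} studied the uniqueness of their mean field equilibrium among bounded strategies. With jumps, the first order conditions become nonlinear. Bo, Wang and Yu \cite{BWY} and Jiang et al.\ \cite{JLWZ} therefore solve a mean field limit and obtain profiles whose error vanishes as $N\to\infty$. The latter authors regard an explicit solution of the finite game as intractable in general. Lu, Hu, Yang and Zhu \cite{LHYZ} allow one common Poisson process, give sufficient conditions for a unique constant equilibrium, and compute it by reinforcement learning. Bank and Sedrakjan \cite{BS} allow general simultaneous jumps and obtain existence from Schauder's theorem. These works leave open whether an equilibrium of a given finite market can be found efficiently to a prescribed accuracy.

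The standard evidence that an equilibrium problem is intractable is hardness for the class PPAD \cite{Pap}. A polynomial time algorithm for a PPAD-hard problem would compute Nash equilibria of all bimatrix games \cite{CDT}. Such hardness is known for general classes of finite state mean field games \cite{YGH} and for clearing in networks with credit default swaps \cite{SSB}. Complexity thresholds for network Cournot competition are studied in \cite{HM}. The closest analogue of our results concerns bimatrix games of fixed rank. They admit an approximation scheme \cite{KT}, rank one is polynomial \cite{AGMS}, and Mehta \cite{Mehta} showed that rank three is PPAD-hard. We use her theorem on planar fixed points. We know of no earlier complexity result for relative performance games. Their payoffs cannot be programmed freely, since everyone has a power utility and the same equally weighted benchmark.

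We show that the complexity of the game is decided by the number $\kappa=\kappa(\epsilon_0)$, where
\[
\kappa(\epsilon)=\frac{\theta\gamma}{1-\gamma}\,\sinh^2\left(\frac\gamma4\ln\frac1\epsilon\right).
\]
Let $\epsilon_c\in(0,1)$ solve $\kappa(\epsilon_c)=2$. Our results are the following three theorems.

\begin{thm}\label{easy}
Fix $\gamma,\theta,\epsilon_0,K$ as in Assumption \ref{A}. Every market satisfying the assumption has an exact Nash equilibrium of the form $(\pi,c^\pi)$. The problem $\Nash(\gamma,\theta,\epsilon_0,K)$ has a deterministic algorithm with running time
\begin{enumerate}
\item[(i)] $\operatorname{poly}(\mathcal L)\,(1/u)^{\lceil\kappa\rceil-1}$, for every value of $\kappa$;
\item[(ii)] $\operatorname{poly}(\mathcal L)$, and hence polynomial in $\log(1/u)$, if $\kappa\le2$.
\end{enumerate}
The polynomials, including their degrees, may depend on $\gamma,\theta,\epsilon_0,K$.
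\end{thm}

\begin{thm}\label{hard}
Fix $\gamma,\theta,\epsilon_0$ as in Assumption \ref{A}. If $\kappa>2$, that is, $\epsilon_0<\epsilon_c$, then $\Nash(\gamma,\theta,\epsilon_0,K)$ is PPAD-complete for every sufficiently large $K$, even when all agents have the preferences $(\gamma,\theta)$. If $\epsilon_0<\epsilon_c^2$, this remains true for markets with $\ell=0$.
\end{thm}

The instances behind Theorem \ref{hard} ask for exponentially small $u$, as Theorem \ref{easy}(i) suggests they must. When $\epsilon_0$ may shrink, neither high accuracy nor the restriction to constant portfolios is needed.

\begin{thm}\label{strong}
Fix rational $\gamma\in(0,1)$ and $\theta\in(0,1]$. From a symmetric two-player game with $n\ge2$ strategies and rational costs in $[1,2]$, one can construct in polynomial time numbers $\epsilon_0,K,u$ and a market with $3n$ agents satisfying Assumption \ref{A}, such that:
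\begin{enumerate}
\item[(i)] $1/\epsilon_0$, $K$ and $1/u$ are bounded by a polynomial in $n$. All agents have the preferences $(\gamma,\theta)$, $\ell=0$, every shock hits two agents, and every $c^\pi$ takes values in $[\frac12,2]$.
\item[(ii)] Take any $u$-Nash equilibrium, possibly random and time dependent, with consumption rates in $[\frac12,2]$. Let $\tau$ be an independent uniform time in $[0,T]$. With probability at least $\frac12$, the vector $(\bar p-\pi^i_\tau)_{i\le n}$, normalized to have sum one, is a $\frac1n$-approximate symmetric equilibrium of the two-player game.
\end{enumerate}
In particular, if $\epsilon_0$ and $K$ are part of the input, $\Nash$ is PPAD-hard for inverse polynomial $u$.
\end{thm}

The threshold has a simple origin. To first order, each agent reacts to the risk exposure of the population through a projection of rank one. Under Brownian noise this projection is orthogonal, and her reaction is stabilizing. Jumps make it oblique, because agents who lose different amounts in a shock value that shock differently. The destabilizing parts add up to a positive operator of trace less than $\kappa$, so fewer than $\kappa$ directions can be degenerate. One degenerate direction permits several equilibria, but it can be searched by bisection. Two can encode a fixed point problem in the plane.

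The threshold is proved to be sharp for the model \eqref{wealth}. For the subclass $\ell=0$, the range $\epsilon_c^2\le\epsilon_0<\epsilon_c$ remains open. Our hard instances make use of the constraint $\pi^i\le\bar p$, and our algorithms are not designed for practical speed.

Section \ref{sec2} reduces the game to a static problem and proves the trace estimate. Section \ref{sec3} gives numerical values of the threshold. Section \ref{sec4} proves Theorem \ref{easy}, and Section \ref{sec5} proves Theorems \ref{hard} and \ref{strong}.

\section{Constant portfolios in the $N$-agent game}\label{sec2}
Unless stated otherwise, $C$ and $O(\cdot)$ stand for constants that depend only on $\gamma,\theta,\epsilon_0,K$. We write $|\cdot|$ for the maximum norm and put
\[
\beta_i=\theta_i\gamma_i,\qquad a_i=\gamma_i-\beta_i/N,\qquad \beta=\theta\gamma,\qquad k=\beta/(1-\gamma).
\]
Assumption \ref{A}(i) gives $\beta_i/(1-\gamma_i)\le k$ and $\gamma_i\le\gamma_i+\beta-\beta_i\le\gamma$. The exposures of agent $i$ and of the population are the following vectors, indexed by $0,1,\dots,m$:
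\[
v_i(p)=\bigl(\sigma^0_ip,\,-\ln w_{i1}(p),\dots,-\ln w_{im}(p)\bigr),\qquad h(\pi)=\frac1N\sum_{i=1}^Nv_i(\pi_i).
\]
Note that $0\le h_e\le\ln(1/\epsilon_0)$ for $e\ge1$. Let
\[
\psi_i(p)=p\Bigl(b_i+\sum_e\lambda_e\eta_{ie}\Bigr)-\frac{p^2}2\bigl(\sigma_i^2+(\sigma_i^0)^2\bigr).
\]
With $h=h(\pi)$ and $w_{ie}=w_{ie}(\pi_i)$, define
\begin{align*}
g_i(\pi)={}&\gamma_i\psi_i(\pi_i)-\frac{\beta_i}N\sum_j\psi_j(\pi_j)+\frac12a_i^2\sigma_i^2\pi_i^2+\frac{\beta_i^2}{2N^2}\sum_{j\ne i}\sigma_j^2\pi_j^2\\
&+\frac12\bigl(\gamma_i\sigma^0_i\pi_i-\beta_ih_0\bigr)^2+\sum_e\lambda_e\bigl(w_{ie}^{\gamma_i}e^{\beta_ih_e}-1\bigr).
\end{align*}
We have $|g_i|\le C$, because $\sum_e\lambda_e(h_e-\ln w_{ie})\le C$. By It\^o's formula, under any admissible profile the process $Z=(X^i)^{\gamma_i}\overline X^{\,-\beta_i}$ satisfies
\begin{equation}\label{Z}
dZ_t=Z_t\Bigl(g_i(\pi_t)-a_ic^i_t+\frac{\beta_i}N\sum_{j\ne i}c^j_t\Bigr)dt+d(\text{local martingale}).
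\end{equation}

For $x\in\R^N$, let $\mathcal Tx$ be the solution $y$ of $(1-\gamma_i)y_i+\frac{\beta_i}N\sum_jy_j=x_i$. Dividing by $1-\gamma_i$ and averaging over $i$ shows that $y$ exists, is unique and satisfies $|y|\le C|x|$. With $r=\mathcal T(g_i(\pi))_i$ and $l=\mathcal T(\ln\varepsilon_i)_i$, set
\begin{equation}\label{cons}
c^{\pi,i}_t=\left(e^{l_i+r_i(T-t)}+\int_0^{T-t}e^{r_is}\,ds\right)^{-1}\in[1/C,C].
\end{equation}
This is the consumption rule of \cite{LS}, with the growth rates $g_i$ of the present market. The static regret of agent $i$ is
\[
\Delta_i(\pi)=\max_{p\in I}g_i(p,\pi_{-i})-g_i(\pi).
\]

\begin{lem}\label{verif}
Let Assumption \ref{A} hold and let $\pi\in I^N$. At the profile $(\pi,c^\pi)$, the supremum of the gains that agent $i$ can obtain by deviating in $\mathcal A$ lies between $\Delta_i(\pi)/C$ and $C\Delta_i(\pi)$.
\end{lem}
\begin{proof}
Write $c^j=c^{\pi,j}$, $\Delta=\Delta_i(\pi)$, $H=\prod_{j\ne i}(c^j)^{-\beta_i/N}$ and $f=(c^i)^{a_i-1}H$. Since $(c^j)'=c^j(c^j+r_j)$, the definitions of $r$ and $l$ give
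\[
f'=-f\Bigl(g_i(\pi)+(1-a_i)c^i+\frac{\beta_i}N\sum_{j\ne i}c^j\Bigr),\qquad f_T=\varepsilon_i .
\]
Suppose that agent $i$ plays $(p,\tilde c)\in\mathcal A$. Then $\gamma_iJ_i=\E[\int_0^T\tilde c^{\,a_i}HZ\,dt+f_TZ_T]$, and concavity gives $\tilde c^{\,a_i}H\le f\,((1-a_i)c^i+a_i\tilde c)$. By \eqref{Z}, the nonnegative process
\[
e^{-\Delta t}f_tZ_t+\int_0^te^{-\Delta s}\tilde c_s^{\,a_i}H_sZ_s\,ds
\]
has nonpositive drift, so it is a supermartingale. Hence $\gamma_iJ_i\le e^{\Delta T}f_0Z_0$.

If she does not deviate, the coefficients are bounded and $fZ+\int(c^i)^{a_i}HZ\,ds$ is a martingale. So $\gamma_iJ_i=f_0Z_0\le C$, which proves the upper bound.

If she keeps $c^i$ and switches to a constant maximizer of $g_i(\cdot,\pi_{-i})$, then $\E Z_t$ is multiplied by $e^{\Delta t}$. Before this switch $\E Z_T\ge1/C$, and the lower bound follows.
\end{proof}

Differentiation gives $\partial g_i/\partial\pi_i=a_iF_i(\pi)$, where
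\begin{equation}\label{F}
\begin{aligned}
F_i(\pi)={}&b_i-\bigl[(1-a_i)\sigma_i^2+(1-\gamma_i)(\sigma^0_i)^2\bigr]\pi_i-\beta_i\sigma^0_ih_0\\
&-\sum_e\lambda_e\eta_{ie}\bigl(w_{ie}^{\gamma_i-1}e^{\beta_ih_e}-1\bigr).
\end{aligned}
\end{equation}
To describe the matrix $Q(\pi)=-DF(\pi)$, put
\[
\Lambda_e=\lambda_ee^{\beta h_e},\qquad \langle x,y\rangle_\pi=x_0y_0+\sum_e\Lambda_ex_ey_e,\qquad s_i=v_i'(\pi_i)=\Bigl(\sigma_i^0,\Bigl(\frac{\eta_{ie}}{w_{ie}}\Bigr)_e\Bigr).
\]
Let $\omega_i$ be the diagonal matrix with entries $\omega_{i0}=1$ and $\omega_{ie}=w_{ie}^{\gamma_i}e^{-(\beta-\beta_i)h_e}$. These entries lie in $[\epsilon_0^\gamma,1]$. With $V_i=\langle\omega_is_i,s_i\rangle_\pi$, we find
\begin{equation}\label{Q}
Q_{ij}=D_i1_{\{i=j\}}+\frac{\beta_i}N\langle\omega_is_i,s_j\rangle_\pi\ge0,\qquad D_i=(1-a_i)\sigma_i^2+(1-\gamma_i)V_i .
\end{equation}
In particular, $g_i$ is strongly concave in $\pi_i$. If $\tilde\pi_i$ is its maximizer on $I$, then
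\begin{equation}\label{regret}
\frac1C|\pi_i-\tilde\pi_i|^2\le\Delta_i(\pi)\le\max_{p\in I}F_i(\pi)(p-\pi_i).
\end{equation}
The sum in \eqref{F} has total weight at most $K$, and each $h_e$ is an average of smooth functions. Therefore $F$ and its first two derivatives are bounded by $C$ with respect to the maximum norm.

We call $\pi\in I^N$ \emph{$t$-stationary} if $F_i(\pi)(p-\pi_i)\le t|p-\pi_i|$ for all $i$ and all $p\in I$. By Lemma \ref{verif}, the $0$-stationary vectors are exactly those for which $(\pi,c^\pi)$ is a Nash equilibrium. The next lemma says that almost stationary vectors are locally determined by $\lceil\kappa\rceil-1$ numbers.

\begin{lem}\label{local}
Let Assumption \ref{A} hold and let $j_*=\lceil\kappa\rceil-1$. There is $\delta_0\ge1/C$ with the following property. For every $\pi^0\in I^N$ there is a linear map $\phi:\R^N\to\R^{j_*}$ with $|\phi x|\le C|x|$, such that any two $t$-stationary vectors $\pi,\pi'$ within distance $\delta_0$ of $\pi^0$ satisfy
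\[
|\pi-\pi'|\le C\bigl(t+|\phi(\pi-\pi')|\bigr).
\]
\end{lem}
\begin{proof}
Evaluate the quantities in \eqref{Q}, the inner product and its norm $\|\cdot\|$ at $\pi^0$. Put $x=\pi-\pi'$ and $z=\frac1N\sum_ix_is_i$. Stationarity gives $x_i(F_i(\pi)-F_i(\pi'))\ge-2t|x_i|$. Hence
\begin{equation}\label{sign}
x_i(Qx)_i\le\zeta|x_i|\quad\text{for all }i,\qquad \zeta=2t+C\delta_0|x|.
\end{equation}
Since $(Qx)_i=D_ix_i+\beta_i\langle\omega_is_i,z\rangle$ and $D_i\ge1/C$, there are $t_i\in[0,1]$ such that
\begin{equation}\label{xi}
x_i=-t_i\frac{\beta_i}{D_i}\langle\omega_is_i,z\rangle+O(\zeta).
\end{equation}
Moreover $\beta_i/D_i\le k/(\sigma_i^2+V_i)$ and $\|s_i\|\le C$. It follows that
\begin{equation}\label{z}
\|z\|^2=\frac1N\sum_ix_i\langle s_i,z\rangle\le\frac kN\sum_i\frac{\bigl(-\langle\omega_is_i,z\rangle\langle s_i,z\rangle\bigr)^+}{\sigma_i^2+V_i}+C\zeta\|z\| .
\end{equation}
Set $n_i=0$ if $s_i=0$, and otherwise
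\[
n_i=\frac12\sqrt{\|s_i\|\,\|\omega_is_i\|}\left(\frac{s_i}{\|s_i\|}-\frac{\omega_is_i}{\|\omega_is_i\|}\right).
\]
Polarization gives
\[
-\langle\omega_is_i,z\rangle\langle s_i,z\rangle\le\langle n_i,z\rangle^2,\qquad\|n_i\|^2=\tfrac12\bigl(\|s_i\|\,\|\omega_is_i\|-V_i\bigr).
\]
We bound the last expression as in Kantorovich's inequality. Since $(\omega_i-\epsilon_0^\gamma)(\omega_i-1)\le0$,
\[
2\epsilon_0^{\gamma/2}\|s_i\|\,\|\omega_is_i\|\le\|\omega_is_i\|^2+\epsilon_0^\gamma\|s_i\|^2\le(1+\epsilon_0^\gamma)V_i .
\]
Thus $\|n_i\|^2\le\frac12\bigl(\cosh(\frac\gamma2\ln\frac1{\epsilon_0})-1\bigr)V_i=\kappa V_i/k$. The positive semidefinite operator
\[
\mathcal K=\frac kN\sum_i\frac{n_i\otimes n_i}{\sigma_i^2+V_i}
\]
therefore has trace at most $\kappa\max_iV_i/(\sigma_i^2+V_i)\le(1-1/C)\kappa$.

As $j_*+1\ge\kappa$, all eigenvalues of $\mathcal K$ except the $j_*$ largest are at most $1-1/C$. Let $\phi x$ list the coordinates of $z$ along orthonormal eigenvectors for these largest eigenvalues, padded with zeros if $m+1<j_*$. Then \eqref{z} gives
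\[
\|z\|^2\le(1-1/C)\|z\|^2+C|\phi x|^2+C\zeta\|z\| .
\]
So $\|z\|\le C(|\phi x|+\zeta)$, and \eqref{xi} yields $|x|\le C(|\phi x|+\zeta)$. For small $\delta_0$, the term $C\delta_0|x|$ in $\zeta$ is absorbed by the left side.
\end{proof}

\begin{rmk}[The case without shared jumps]
Suppose that each shock hits one agent, as in \cite{JLWZ}. Then $F_i$ depends on the other agents only through the scalar $h_0$. Given $h_0$, the stationarity condition of agent $i$ has a unique solution, which is nonincreasing and Lipschitz in $h_0$. Bisection in $h_0$ then finds the equilibrium for every $\epsilon_0$. The hardness in Theorem \ref{hard} is thus caused by the sharing of jumps.
\end{rmk}

\begin{rmk}[The mean field game]
Replace each agent $i$ by a continuum of mass $1/N$, all of whose members have her coefficients and face her noises. At a consistent constant profile, the marginal growth rate of a member is $\gamma_iF_i$. The constant mean field equilibrium portfolios are therefore again the $0$-stationary vectors, so this limit does not simplify the problem. A similar coincidence is observed for another model in \cite{CJ}.
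\end{rmk}

\section{Numerical values of the threshold}\label{sec3}
Solving $\kappa(\epsilon_c)=2$ gives
\[
\epsilon_c=\exp\left(-\frac4\gamma\operatorname{arsinh}\sqrt{\frac{2(1-\gamma)}{\theta\gamma}}\right).
\]
Table \ref{tab} compares $\epsilon_c$ with the solution $\epsilon_u$ of $\kappa(\epsilon_u)=1$, which is the threshold for uniqueness by Remark \ref{unique}. Both increase with $\gamma$ and with $\theta$. For the benchmark preferences of \cite{JLWZ}, shown in the first row, hardness requires shocks that can almost ruin an agent. For the preferences in the last row, possible losses of $87\%$ are enough.

\begin{table}[htbp]
\centering
\caption{Thresholds for uniqueness and for tractability}\label{tab}
\begin{tabular}{cccc}
\toprule
$\gamma$&$\theta$&$\epsilon_u$&$\epsilon_c$\\
\midrule
$0.4$&$0.7$&$7.9\times10^{-6}$&$3.9\times10^{-7}$\\
$0.7$&$1.0$&$0.030$&$0.0088$\\
$0.8$&$0.7$&$0.059$&$0.022$\\
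$0.9$&$1.0$&$0.233$&$0.132$\\
\bottomrule
\end{tabular}
\end{table}

\section{Computing approximate Nash equilibria}\label{sec4}
The degenerate directions in Lemma \ref{local} change with $\pi^0$, so they do not provide global coordinates. We first use a Lyapunov--Schmidt reduction to pass to a dimension that is large but independent of $N$ and $m$. We then apply the local estimate in that dimension.

\begin{lem}\label{reduce}
Let Assumption \ref{A} hold. There are integers $1\le d,L\le C$ and maps $G:\R^d\to\R^d$ and $\pi(\cdot):\R^d\to I^N$, which can be evaluated to a given number of bits in polynomial time, such that:
\begin{enumerate}
\item[(a)] $G$ is $L$-Lipschitz and $|G(y)-y|\le L$;
\item[(b)] on every ball of radius $1/L$ there is an $L$-Lipschitz map $\varphi$ into $\R^{j_*}$ such that, for $y,y'$ in that ball,
\[
|y-y'|\le L\bigl(|G(y)|+|G(y')|+|\varphi(y)-\varphi(y')|\bigr);
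\]
\item[(c)] $\pi(y)$ is $C|G(y)|$-stationary.
\end{enumerate}
\end{lem}
\begin{proof}
Equip $\R^{m+1}$ with the norm $\|h\|^2=h_0^2+\sum_e\lambda_eh_e^2$. Then $v_i$, $v_i'$ and $v_i''$ have norm at most $C$ on $I$. Let $\hat F_i(p,h)$ be the right side of \eqref{F} with $\pi_i=p$ and with a free vector $h$, whose coordinates $h_e$, $e\ge1$, are truncated to $[0,\ln(1/\epsilon_0)]$. We have $\partial_p\hat F_i\le-1/C$. By the Cauchy--Schwarz inequality, $\hat F_i$ is $C$-Lipschitz in $h$.

Hence there is a unique $P_i(h)\in I$ with $\hat F_i(P_i(h),h)(p-P_i(h))\le0$ for all $p\in I$, and
\[
|P(h)-P(h')|\le C_1\|h-h'\|
\]
for an integer $C_1\le C$. The vector $\pi=P(h)$ is $C\|h-h(\pi)\|$-stationary.

Choose at most $C$ rational points $p_l\in I$ such that every $p\in I$ has some $p_l$ with $\|v_i'(p)-v_i'(p_l)\|\le1/(4C_1)$ for all $i$. The operator $\mathcal S=\frac1N\sum_{i,l}v_i'(p_l)\otimes v_i'(p_l)$ is rational and positive semidefinite, with trace at most $C$. Start from any rational line $E$. As long as the form
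\[
\langle z,\mathcal Sz\rangle-\|z\|^2/(4C_1)^2
\]
takes a positive value on $E^\perp$, find a rational $z\in E^\perp$ where it does, by symmetric Gaussian elimination, and add $z$ to $E$. The added vectors are orthogonal, so there are at most $16C_1^2\operatorname{tr}\mathcal S$ steps.

Let $\Pi^\perp$ be the orthogonal projection onto the final $E^\perp$. For a unit vector $z\in E^\perp$,
\[
\frac1N\sum_i\max_{p\in I}|\langle z,v_i'(p)\rangle|\le\frac1{4C_1}+\langle z,\mathcal Sz\rangle^{1/2}\le\frac1{2C_1}.
\]
Thus $\|\Pi^\perp(h(\pi)-h(\pi'))\|\le|\pi-\pi'|/(2C_1)$. For $y\in E$, the map $H\mapsto y+\Pi^\perp h(P(H))$ is therefore a contraction with constant $\frac12$. Its fixed point $H(y)$ is $2$-Lipschitz in $y$. Define
\[
\pi(y)=P(H(y)),\qquad G(y)=H(y)-h(\pi(y))=y-(\mathrm{Id}-\Pi^\perp)h(\pi(y)),
\]
and identify $E$ with $\R^d$ through an orthonormal basis.

Properties (a) and (c) follow. Moreover,
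\[
|y-y'|\le|G(y)|+|G(y')|+C|\pi(y)-\pi(y')|.
\]
Lemma \ref{local}, applied at the image under $\pi(\cdot)$ of the centre of the ball, now gives (b) with $\varphi(y)=\phi\pi(y)$. Finally, $P$ is evaluated by bisection and $H$ by iterating the contraction. Both converge geometrically and use only arithmetic, square roots, exponentials and logarithms.
\end{proof}

Part (i) of the next lemma is the usual subdivision with pruning; compare \cite{ADDYZ}. Part (ii) follows the topological degree, as generalized bisection does \cite{Kearfott}. The difficulty is that $G$ may be exponentially small along a whole curve, and the cuts must cross this curve at little cost.

\begin{lem}\label{bisect}
Let $G$ satisfy (a) and (b) of Lemma \ref{reduce}, with $d$ and $L$ fixed, and let $0<t<\frac12$. Using evaluations of $G$ to $O(\log\frac1t)$ bits, one can find a point with $|G|\le2t$
\begin{enumerate}
\item[(i)] with $O(t^{-j_*}\log\frac1t)$ evaluations, each followed by $\operatorname{poly}(\log\frac1t)$ operations;
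\item[(ii)] with $\operatorname{poly}(\log\frac1t)$ evaluations and operations in total, if $j_*\le1$.
\end{enumerate}
\end{lem}
\begin{proof}
By (a), $G$ has degree one on $\mathcal D=[-2L,2L]^d$, and $|G|\ge L$ on $\partial\mathcal D$.

(i) Subdivide $\mathcal D$ dyadically. Keep a cube of side $s$ if the value of $|G|$ at its centre, computed with error at most $Ls$, is at most $2Ls$. A cube containing a zero is always kept, and $|G|\le3Ls$ at every kept centre. By (b), two kept centres in one ball of radius $1/L$ are $O(s)$ apart if their values of $\varphi$ differ by at most $s$. So $O(s^{-j_*})$ cubes of side $s$ are kept. Stop when $3Ls\le2t$.

(ii) We may take $\varphi$ to be real valued. Put $\chi=1/(300L^4)$ and compute approximations $\hat G$ with $|\hat G-G|\le\chi t$. We stop as soon as a value $|\hat G|\le t$ occurs. So we may assume that $|\hat G|>t$ at all evaluated points, and then $|\hat G-G|\le\chi|\hat G|$.

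\emph{Step 1: grids and degrees.} A grid is a partition of $\mathcal D$ into closed boxes by hyperplanes orthogonal to the axes. Call a box $B$ \emph{resolved} if $|\hat G|>4L\operatorname{diam}B$ at its centre, or if $B$ lies in a resolved box of an earlier grid. On a resolved box, some coordinate of $G$ and the same coordinate of $\hat G$ have a common strict sign. On an unresolved box,
\begin{equation}\label{unres}
|G|\le6L\operatorname{diam}B .
\end{equation}
Begin with a grid of mesh less than $\frac16$, so that all boxes meeting $\partial\mathcal D$ are resolved.

Let $Y$ be a connected component of the union of the unresolved boxes. Its boundary lies in resolved boxes, so the degree of $G$ on the interior of $Y$ is defined. By linear homotopy, it equals the degree of the piecewise affine interpolant of $\hat G$ on the standard triangulation of the grid. This is a signed count of the preimages of a generic point near $0$. It can be computed in time polynomial in the number of boxes and of bits. The degrees of the initial components add up to one. After a refinement, the degrees of the components inside $Y$ add up to that of $Y$.

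\emph{Step 2: one refinement.} Suppose that $Y$ has nonzero degree and diameter at most $16L^2\delta$, where $\delta\le1/(4L)$. Initially this holds with $\delta=1/(4L)$. Add $O(1)$ hyperplanes so that the boxes in $Y$ have diameter at most $\chi\delta$. Take a $\chi\delta$-net of $Y$ with $O(1)$ points.

From every net point with $|\hat G|\le8L\chi\delta$, run the following descent. At the current point $y$, put $\varrho=|\hat G(y)|$ and evaluate $\hat G$ on a $\varrho/(8L)$-net of the ball $B(y,4L\varrho)$. If a point with $|\hat G|\le\varrho/2$ is found, move there and repeat. The descent ends after $O(\log\frac1t)$ moves at a point $y^*$ within $64L^2\chi\delta$ of its start. With $\varrho^*=|\hat G(y^*)|>t$, we then have
\begin{equation}\label{locmin}
|G|\ge\varrho^*/4\quad\text{on }B(y^*,4L\varrho^*).
\end{equation}
For each $y^*$ and each axis, add the hyperplanes at distances $\varrho^*((1+\chi)^l-1)$, $l=0,1,\dots$, on both sides of $y^*$. Only $O(\log\frac1t)$ of them meet $\mathcal D$. Every box containing a point $y$ now has diameter at most $\chi(|y-y^*|+\varrho^*)$.

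\emph{Step 3: each new component inside $Y$ has diameter at most $2\delta$.} Otherwise such a component contains a path from $y_1$ to $y_2$ that stays in $B(y_1,\delta)$, with $|y_1-y_2|=\delta$. On this path $|G|\le6L\chi\delta$ by \eqref{unres}. Applying (b) on $B(y_1,1/L)$ gives $|\varphi(y_1)-\varphi(y_2)|\ge\delta/(2L)$.

Choose $y_3$ on the path where $\varphi$ equals the mean of these two values. A nearest net point has $|\hat G|\le8L\chi\delta$, so it started a descent. This descent ended at a point $y^*$ with $|y^*-y_3|\le65L^2\chi\delta$. Hence $|\varphi(y^*)-\varphi(y_3)|<\delta/(4L)$, and some point $y$ on the path has $\varphi(y)=\varphi(y^*)$. Now (b) and \eqref{unres} give
\[
|y-y^*|\le L\bigl(|G(y)|+2\varrho^*\bigr),\qquad|G(y)|\le6L\chi\bigl(|y-y^*|+\varrho^*\bigr).
\]
So $|y-y^*|\le4L\varrho^*$ and $|G(y)|\le30L^2\chi\varrho^*<\varrho^*/4$. This contradicts \eqref{locmin}.

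\emph{Step 4: iteration.} Select a new component of nonzero degree inside $Y$, halve $\delta$, and repeat. After $O(\log\frac1t)$ rounds, the component has diameter at most $t/L$. It contains a zero, so $|G|\le t$ on it. The final grid has $O(\log^2\frac1t)$ hyperplanes, whose coordinates have $\operatorname{poly}(\log\frac1t)$ bits, and $O(\log^{2d}\frac1t)$ boxes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{easy}]
By Lemma \ref{reduce}(a) and Brouwer's theorem, $G$ has a zero $y$. Then $\pi(y)$ is $0$-stationary and gives an exact equilibrium. For the algorithms, apply Lemma \ref{bisect} and round $\pi(y)$ to a rational vector $\pi\in I^N$ with error at most $t$. The right side of \eqref{regret} is Lipschitz in $\pi$, so $\Delta_i(\pi)\le Ct$ for all $i$. By Lemma \ref{verif}, it suffices to take $t=u/C$. Finally, $\kappa\le2$ means that $j_*\le1$.
\end{proof}

\section{Intractability above the threshold}\label{sec5}
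In this section all agents have the preferences $(\gamma,\theta)$, and $\sigma^0_i=0$, $x_0^i=\varepsilon_i=1$. We write $a=\gamma-\beta/N$. The agents form groups with identical coefficients, and group $\alpha$ is a fraction $\mu_\alpha$ of the population.

We specify the shocks by the values of $w_{\alpha e}$, $s_{\alpha e}$ and $\Lambda_e$ at the corner $\bar\pi=(\bar p,\dots,\bar p)$. These determine
\[
\eta_{\alpha e}=s_{\alpha e}w_{\alpha e},\qquad\ell_{\alpha e}=1-w_{\alpha e}-\bar p\,\eta_{\alpha e},\qquad\lambda_e=\Lambda_e\prod_\alpha w_{\alpha e}^{\beta\mu_\alpha}.
\]
Thus $\ell_{\alpha e}=0$ exactly when $w_{\alpha e}=1/(1+\bar ps_{\alpha e})$. A group that is not hit has $w_{\alpha e}=1$ and $s_{\alpha e}=0$. Put
\[
\sC_{\alpha\alpha'}=\sum_e\Lambda_ew_{\alpha e}^\gamma s_{\alpha e}s_{\alpha'e}.
\]
Let $\sM$ agree with $\sC$ off the diagonal, and let
\begin{equation}\label{M}
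\sM_{\alpha\alpha}=\Bigl(1+\frac1{k\mu_\alpha}\Bigr)\sC_{\alpha\alpha}+\frac{(1-a)\sigma_\alpha^2}{\beta\mu_\alpha}.
\end{equation}

Given a vector $q$ with $|q|\le1$ and a small $\rho>0$, choose the drifts so that $F_i(\bar\pi)=-\beta\rho q_\alpha$ for $i$ in group $\alpha$. By \eqref{F}, these drifts are at least $(1-a)\sigma_\alpha^2\bar p-\rho>0$. They are also bounded by a polynomial in $1/\epsilon_0$ and the bounds on the other coefficients, and we enlarge $K$ to cover them. Finally, replace the coefficients by rational numbers, rounding $\eta$ and $\ell$ down, so closely that $F$ changes by at most $\rho^2$ on $I^N$. We call the result the \emph{market of $(\sM,q,\rho)$}.

A \emph{solution} of $(\sM,q)$ is a vector $\xi$ with $\min(\xi,\sM\xi-q)=0$ coordinatewise. The market encodes this linear complementarity problem, and it has no equilibria far from $\bar\pi$.

\begin{lem}\label{lin}
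There is $C_*$, independent of $T$ and bounded by a polynomial in $K$, $1/\epsilon_0$ and $1/\bar p$, with the following property. Let $\rho\le1/C_*$, and let $\pi\in I^N$ satisfy $\max_i\Delta_i(\pi)\le\rho^4$ in the market of $(\sM,q,\rho)$. Then
\[
\xi_\alpha=\frac1{\rho N}\sum_{i\in\alpha}(\bar p-\pi_i)\quad\text{satisfies}\quad|\min(\xi,\sM\xi-q)|\le C_*\rho .
\]
\end{lem}
\begin{proof}
All constants below come from \eqref{F}--\eqref{regret} and have the stated form. Let $F$ refer to the market before rounding, and put $x=\bar\pi-\pi\ge0$. Since $Q\ge0$ entrywise on all of $I^N$,
\begin{equation}\label{mono}
F_i(\pi)\ge-\rho+(1-a)\sigma_i^2x_i .
\end{equation}
This holds at every point of $I^N$, so no best response equals $0$, before or after rounding. A best response is therefore a zero of the rounded $F_i(\cdot,\pi_{-i})$, or it equals $\bar p$ and that function is nonnegative there. By \eqref{regret}, $\pi_i$ is within $O(\rho^2)$ of it. Hence $\min(x_i,F_i(\pi))=O(\rho^2)$, and \eqref{mono} gives $|x|=O(\rho)$.

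Expanding at $\bar\pi$ and using \eqref{Q}, we obtain for $i\in\alpha$
\[
\min\bigl(x_i,\;D_\alpha x_i+\beta\rho(\sC\xi-q)_\alpha\bigr)=O(\rho^2).
\]
With $\xi$ held fixed, the left side is the same function of $x_i$ for all members of the group, and its slope is at least $\min(1,D_\alpha)$. So $x_i=\rho\xi_\alpha/\mu_\alpha+O(\rho^2)$. Substituting this and using \eqref{M} gives
\[
\min\bigl(\xi_\alpha/\mu_\alpha,\;\beta(\sM\xi-q)_\alpha\bigr)=O(\rho).
\]
Since $\xi_\alpha\ge0$ and $\mu_\alpha\le1$, the claim follows.
\end{proof}

Next we show that two groups can produce a degenerate direction. Their total mass need only exceed $1/\kappa$, which matches the trace bound in Lemma \ref{local}.

\begin{lem}\label{pair}
If $2\mu\kappa(\epsilon_0)>1$, there are two shocks hitting two groups $1,2$, with $\epsilon_0<w_{\alpha e}<1$, $\eta_{\alpha e}\in(0,1)$ and $\ell_{\alpha e}\ge0$, such that $\sC_{12}$ and $\sC_{21}$ are rational and
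\begin{equation}\label{gain}
\sC_{12}\sC_{21}>\Bigl(1+\frac1{k\mu}\Bigr)^2\sC_{11}\sC_{22}.
\end{equation}
If $2\mu\kappa(\sqrt{\epsilon_0})>1$, one can take $\ell=0$.
\end{lem}
\begin{proof}
Take $\epsilon_0<w_-<w_+<1$, put $\vartheta=(w_-/w_+)^{\gamma/2}$, and let $\varsigma>0$ be small. Listing the values for the two shocks, choose
\[
\Lambda=(1,1),\quad w_1=(w_-,w_+),\quad w_2=(w_+,w_-),\quad s_1=\varsigma(1,\vartheta),\quad s_2=\varsigma(\vartheta,1).
\]
The conditions on $\eta$ and $\ell$ hold for small $\varsigma$, and
\[
\sC_{11}=\sC_{22}=2\varsigma^2\vartheta^2w_+^\gamma,\qquad\sC_{12}=\sC_{21}=\varsigma^2\vartheta(1+\vartheta^2)w_+^\gamma.
\]
As $w_-\downarrow\epsilon_0$ and $w_+\uparrow1$, the ratio $\sC_{12}/\sC_{11}$ tends to $\cosh(\frac\gamma2\ln\frac1{\epsilon_0})=1+2\kappa(\epsilon_0)/k$. This gives \eqref{gain}.

For $\ell=0$, put $S=(1/w_--1)/\bar p$ and $\vartheta=w_-^{\gamma/2}$, and choose
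\[
\Lambda=\bigl((\vartheta S)^{-2},\varsigma^{-2}\bigr),\quad s_1=(S,\varsigma),\quad s_2=(\varsigma\vartheta S,\varsigma^2),\quad w_{\alpha e}=\frac1{1+\bar ps_{\alpha e}}.
\]
Then $w_{11}=w_-$, and the other three values of $w$ tend to $1$ as $\varsigma\to0$. In this limit
\[
\sC_{11}\to2,\qquad\sC_{22}/\varsigma^2\to2,\qquad\sC_{12}/\varsigma\to1+\vartheta,\qquad\sC_{21}/\varsigma\to1+1/\vartheta.
\]
Letting $w_-\downarrow\epsilon_0$ afterwards, the square root of $\sC_{12}\sC_{21}/(\sC_{11}\sC_{22})$ tends to $\cosh(\frac\gamma4\ln\frac1{\epsilon_0})=1+2\kappa(\sqrt{\epsilon_0})/k$.

In both cases $w_{11}w_{22}\ne w_{12}w_{21}$, so the linear map $\Lambda\mapsto(\sC_{12},\sC_{21})$ is invertible. A small change of $\Lambda$ makes both entries rational. Taking $w_\pm$ and $\varsigma$ rational makes all these constants algebraic.
\end{proof}

We use the following result of Mehta \cite[Theorem 14]{Mehta}. Let $f:[0,1]^2\to[0,1]^2$ be given by a circuit with rational constants, whose gates are addition, maximum and multiplication by a rational constant. Then computing an exact fixed point of $f$ is PPAD-hard. As in her paper, we write the gates as complementarity conditions. Here their coefficients must in addition be small and of one sign.

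\begin{lem}\label{circuit}
Given such a circuit, there is an $n$ of polynomial size with the following property. For every rational $\nu>0$, one can compute in polynomial time a vector $q\in\mathbb Q^n$ and a matrix
\[
\sQ=\operatorname{diag}\left(\begin{pmatrix}1&1\\1&1\end{pmatrix},\begin{pmatrix}1&1\\1&1\end{pmatrix},1,\dots,1\right)+A,
\]
where $A$ is rational with zero diagonal and entries in $[0,\nu]$, such that every solution $\xi$ of $(\sQ,q)$ gives a fixed point $(\xi_1,\xi_3)$ of $f$.
\end{lem}
\begin{proof}
Since $\max(y,y')=y+(y'-y)^+$, the circuit can be written as a list of variables $z_1,\dots,z_R$. Each is the positive part of an affine function of the input $x=(x_1,x_2)$ and of earlier variables. We include $(x_l-f_l(x))^+$ and $(f_l(x)-x_l)^+$, $l=1,2$, in the list.

On $[0,1]^2$, all variables are bounded by an integer $B$ with polynomially many bits. After each input or variable $y$, insert the variable $(B-y)^+=B-y$. Using it in place of $y$ where needed, we make all linear coefficients nonpositive. Let $R$ denote the new length of the list, and store $z_j$ as $\tau^jz_j$ with a small rational $\tau>0$. This multiplies every linear coefficient by a positive power of $\tau$. Close the system by the equations
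\[
x_l=\bigl(1-x_l'-\iota_l\bigr)^+,\qquad x_l'=\bigl(1-x_l-\iota_l'\bigr)^+,\qquad l=1,2.
\]
Here $\iota_l$ and $\iota_l'$ are $\tau$ times the stored versions of $(x_l-f_l(x))^+$ and $(f_l(x)-x_l)^+$. With $\xi=(x_1,x_1',x_2,x_2',\tau z_1,\dots,\tau^Rz_R)$ and small $\tau$, this is a complementarity problem of the stated form.

In any solution, $x_l,x_l'\in[0,1]$, so the $z_j$ take their intended values. If $f_l(x)<x_l$, then $\iota_l>0=\iota_l'$. Hence $x_l'=1-x_l$ and $x_l=(x_l-\iota_l)^+$. This forces $x_l=0$, contrary to $f_l\ge0$. If $f_l(x)>x_l$, the same argument gives $x_l'=0$ and $x_l=1$, contrary to $f_l\le1$. So $f(x)=x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
\emph{Membership.} For a Lipschitz self-map of a cube that can be evaluated in polynomial time, finding a point that is moved by at most $t$ is in PPAD, with $t$ given in binary \cite{Pap,EY}. Apply this to the projection of $\pi+F(\pi)$ onto $I^N$. Such a point satisfies $F_i(\pi)(p-\pi_i)\le Ct$ for all $p\in I$. Now use \eqref{regret} and Lemma \ref{verif}.

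\emph{Step 1: the groups.} Since $\kappa>2$, there is a rational $\mu<\frac14$ with $2\mu\kappa>1$. Fix the two shocks of Lemma \ref{pair}, and call their matrix $\sC^0$. If $\epsilon_0<\epsilon_c^2$, then $\kappa(\sqrt{\epsilon_0})>2$, and we choose $\mu$ so that the version with $\ell=0$ applies. By \eqref{gain}, there is a positive rational $2\times2$ matrix $\sM^0$ of rank one that agrees with $\sC^0$ off the diagonal and satisfies
\begin{equation}\label{margin}
\sM^0_{\alpha\alpha}>\Bigl(1+\frac1{k\mu}\Bigr)\sC^0_{\alpha\alpha},\qquad\alpha=1,2.
\end{equation}
Given a circuit, take $n$ from Lemma \ref{circuit}. Choose $N=O(n)$ larger than a suitable constant, with $\mu N$ an integer and $(1-4\mu)N\ge n$. Groups $1,\dots,4$ have $\mu N$ agents each. Groups $5,\dots,n$ are single agents, and group $0$ contains the remaining agents.

Put $\nu=N^{-3}$. Multiplying rows and columns by positive numbers gives an equivalent complementarity problem. So Lemma \ref{circuit} provides a problem $(\sQ,q')$ whose solutions yield fixed points of $f$, with
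\[
\sQ=\operatorname{diag}(\sM^0,\sM^0,N,\dots,N)+A,\qquad0\le A_{\alpha\alpha'}\le\nu^3,\qquad A_{\alpha\alpha}=0.
\]

\emph{Step 2: making the small entries almost symmetric.} A shared shock always couples two groups in both directions, so we cannot realize $A$ directly. Group $0$ will cancel the unwanted part. For $\alpha,\alpha'\ge1$, define
\[
\sM_{00}=\frac1{\mu_0},\qquad\sM_{0\alpha}=\sM_{\alpha0}=\frac\nu{\mu_0},\qquad\sM_{\alpha\alpha'}=\sQ_{\alpha\alpha'}+\frac{\nu^2}{\mu_0},
\]
\[
q_0=1+\frac\nu{\mu_0}\sum_{\alpha\ge1}\frac{(q'_\alpha)^+}{\sQ_{\alpha\alpha}},\qquad q_\alpha=q'_\alpha+\nu q_0 .
\]
Writing $\xi=(\xi_0,\xi')$, we have
\[
(\sM\xi-q)_\alpha=(\sQ\xi'-q')_\alpha+\nu(\sM\xi-q)_0,\qquad\alpha\ge1.
\]
Let $\xi$ solve $(\sM,q)$. The last term is nonnegative, so $\xi_\alpha\le(q'_\alpha)^+/\sQ_{\alpha\alpha}$ for $\alpha\ge1$. The choice of $q_0$ then forces $\xi_0>0$. Hence the last term vanishes, and $\xi'$ solves $(\sQ,q')$. By homogeneity, we may rescale $q$ so that $|q|\le1$.

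\emph{Step 3: realizing $\sM$.} Give each of the pairs $\{1,2\}$ and $\{3,4\}$ its own copy of the two shocks from Step 1. For $\alpha\ne\alpha'$, let $B_{\alpha\alpha'}$ be the part of $\sM_{\alpha\alpha'}$ that these shocks do not supply. Then
\[
0<B_{\alpha\alpha'}\le N^{-2},\qquad B_{\alpha\alpha'}\le(1+\nu)B_{\alpha'\alpha}.
\]
For each $\alpha<\alpha'$, add one shock $e$ that hits only these two groups, with
\[
w_{\alpha e}=\frac{1+\epsilon_0}2,\qquad w_{\alpha'e}=w_{\alpha e}\Bigl(\frac{B_{\alpha'\alpha}}{B_{\alpha\alpha'}}\Bigr)^{1/\gamma},\qquad\Lambda_e=\frac{B_{\alpha\alpha'}}{w_{\alpha e}^\gamma s_{\alpha e}s_{\alpha'e}}.
\]
Here $s=(1/w-1)/\bar p$, so that $\ell=0$. For large $N$, both values of $w$ stay in a compact subset of $(\epsilon_0,1)$. This shock contributes exactly $B_{\alpha\alpha'}$ and $B_{\alpha'\alpha}$ to the two off-diagonal entries of $\sC$.

Together, the new shocks add $O(1/N)$ to each $\sC_{\alpha\alpha}$ and to the total intensity faced by each agent. Now solve \eqref{M} for $\sigma_\alpha^2$. For $\alpha\notin\{1,2,3,4\}$ we get $(1-a)\sigma_\alpha^2/\beta=1+O(1/N)$. For the four large groups, \eqref{margin} gives a positive constant plus $O(1/N)$. With $T=1$, the market of $(\sM,q,\rho)$ therefore satisfies Assumption \ref{A} for a $K$ that depends only on $\gamma,\theta,\epsilon_0$. It is constructed in time polynomial in the size of the circuit and in $\log(1/\rho)$.

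\emph{Step 4: decoding.} Take $u=\rho^4/C$. By Lemmas \ref{verif} and \ref{lin}, any output of $\Nash$ gives a vector $\hat\xi\ge0$ with $|\min(\hat\xi,\sM\hat\xi-q)|\le C_*\rho$. Let $\mathcal I=\{\alpha:\hat\xi_\alpha\le(\sM\hat\xi-q)_\alpha\}$. Minimize $\delta\ge0$ over $\xi\ge0$ subject to
\[
\sM\xi-q\ge-\delta,\qquad\xi_\alpha\le\delta\ \ (\alpha\in\mathcal I),\qquad(\sM\xi-q)_\alpha\le\delta\ \ (\alpha\notin\mathcal I).
\]
The value of this linear program is at most $C_*\rho$. It is also a rational number whose length is polynomial in that of $(\sM,q)$, uniformly in $\mathcal I$. For a suitable $\rho$ with polynomially many bits, the value is therefore zero. A minimizer then solves $(\sM,q)$ exactly and yields a fixed point of $f$.
\end{proof}

\begin{rmk}[The threshold for uniqueness]\label{unique}
Let $\kappa\le1$, in any market satisfying Assumption \ref{A}. The proof of Lemma \ref{local} shows that \eqref{sign} with $\zeta=0$ implies $x=0$. Thus $Q(\pi)$ is a $P$-matrix for every $\pi$. By \cite{MR}, any two distinct points of $I^N$ then satisfy $(\pi_i-\pi_i')(F_i(\pi)-F_i(\pi'))<0$ for some $i$. So there is only one $0$-stationary vector.

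If $\kappa>1$, apply Lemma \ref{pair} with $N=2$ and $\mu=\frac12$. Take the volatilities so small that $\sM_{12}\sM_{21}>\sM_{11}\sM_{22}$, and let $q$ be a positive multiple of $\sM(1,1)^\top$. If agent $2$ holds $\bar p$ and agent $1$ responds optimally, then $\pi_1<\bar p$ and
\[
F_2=\beta\rho\bigl(\sM_{21}q_1/\sM_{11}-q_2\bigr)+O(\rho^2)>0
\]
for small $\rho$. This is an equilibrium, and exchanging the roles gives a second one. For large $K$, the range $1<\kappa\le2$ thus combines multiple equilibria with a polynomial time algorithm.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{strong}]
Here $O(\cdot)$ depends only on $\gamma$ and $\theta$. Write the cost matrix as $\mathrm{Id}+A$, so that $0\le A_{lj}\le2$. Let $\epsilon_0$ be a small inverse power of $n$, and put $\delta=\epsilon_0^{\gamma/6}$.

\emph{Step 1: the market.} There are $3n$ groups, each consisting of one agent. We call them $\mathsf x_j,\mathsf y_j,\mathsf z_j$ for $j\le n$, and number the $\mathsf x_j$ first. We use the following shocks with $\ell=0$, omitting those with $\Lambda=0$.
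\begin{center}
\begin{tabular}{ccc}
\toprule
agents hit&$\Lambda$&their values of $s$\\
\midrule
$\mathsf x_j,\ \mathsf y_j$&$\epsilon_0^2\delta^{-5}$&$1/\epsilon_0,\ \delta^3$\\
$\mathsf y_j,\ \mathsf z_j$&$1/\delta$&$\epsilon_0\delta,\ \epsilon_0\delta$\\
$\mathsf z_j,\ \mathsf x_l$&$A_{lj}/\delta$&$\epsilon_0\delta,\ \delta$\\
\bottomrule
\end{tabular}
\end{center}
In the first row, agent $\mathsf x_j$ has $w=\epsilon_0$ and $w^\gamma=\delta^6$. In all other cases $w^\gamma=1-O(\delta)$. Choose the volatilities so that the last term of \eqref{M} equals $1$ for the $\mathsf x_j$ and $\epsilon_0^2$ for the others. The first term of \eqref{M} is then $O(n^2\delta)$ times the last. Let $q$ equal $\delta^2$, $\epsilon_0$ and $\epsilon_0\delta$ on the three kinds of agents, and substitute
\[
\xi_{\mathsf x_j}=\delta^2x_j,\qquad\xi_{\mathsf y_j}=y_j/\epsilon_0,\qquad\xi_{\mathsf z_j}=\delta z_j/\epsilon_0 .
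\]
Divide each row of $\sM\xi$ by the corresponding entry of $q$. Up to factors $1+O(n^2\delta)$ in each coefficient, the three kinds of rows become
\[
x+Az+\delta^2y,\qquad y+x+\delta^2z,\qquad z+y+\delta^2A^\top x .
\]

\emph{Step 2: decoding.} Choose an inverse polynomial $\rho$ so small that the error in Lemma \ref{lin} is at most $\delta$ after this rescaling. Let $\max_i\Delta_i(\pi)\le\rho^4$. All coefficients above are nonnegative, so all variables lie in $[0,2]$. Up to errors $O(n^2\delta)$, we then have
\[
x=(1-Az)^+,\qquad y=(1-x)^+,\qquad z=(1-y)^+ .
\]
Hence $z=x+O(n^2\delta)$ and $\min(x,(\mathrm{Id}+A)x-1)=O(n^3\delta)$. In particular, $\sum_jx_j\ge\frac14$, every coordinate of $(\mathrm{Id}+A)x$ is at least $1-O(n^3\delta)$, and
\[
x^\top\bigl((\mathrm{Id}+A)x-1\bigr)=O(n^5\delta).
\]
So $x/\sum_jx_j$ is a symmetric equilibrium with error $O(n^5\delta)$. This is at most $1/n$ for a suitable choice of $\epsilon_0$. Note that $x$ is proportional to $(\bar p-\pi_i)_{i\le n}$.

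\emph{Step 3: general strategies.} Let $C'$ denote polynomials in $n$ that do not depend on $T$, and take $T\le1/C'$. Then \eqref{cons} gives $c^\pi\in[\frac12,2]$. For any profile with consumption rates in $[\frac12,2]$, the coefficients in \eqref{Z} are bounded by $C'$. So the local martingale is a martingale, and $\E|Z_t-1|\le C'\sqrt T$. Consequently
\[
\gamma J_i=1+\E\int_0^T\bigl(g_i(\pi_t)+\Psi_i(c_t)\bigr)dt+O(C'T^{3/2}),
\]
where $\Psi_i$ depends on the consumption rates only.

Let agent $i$ keep her consumption and switch to the maximizer of $g_i(\cdot,\pi_t^{-i})$. This maximizer is a continuous function of $\pi_t^{-i}$, so it is predictable. In a $u$-Nash equilibrium we obtain
\[
\E\Delta_i(\pi_\tau)\le u/T+C'\sqrt T.
\]
Choose inverse polynomial $T$ and $u$ with $2N(u/T+C'\sqrt T)\le\rho^4$, and enlarge $K$ to cover $1/T$. By Markov's inequality, Step 2 applies to $\pi_\tau$ with probability at least $\frac12$. For a constant portfolio vector it applies surely.

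Finally, computing an $n^{-c}$-approximate Nash equilibrium of a normalized $n\times n$ bimatrix game is PPAD-hard for every $c>0$ \cite{CDT}. The standard symmetrization changes the error only by a constant factor. This proves the last assertion.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGMS} B. Adsul, J. Garg, R. Mehta and M. Sohoni, Rank-1 bimatrix games: a homeomorphism and a polynomial time algorithm, \emph{Proc. STOC}, 2011.
\bibitem{ADDYZ} I. Attias, Y. Dagan, C. Daskalakis, R. Yao and M. Zampetakis, Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method, arXiv:2501.10884.
\bibitem{BS} P. Bank and G. Sedrakjan, How much should we care about what others know? Jump signals in optimal investment under relative performance concerns, arXiv:2503.16039.
\bibitem{BWY} L. Bo, S. Wang and X. Yu, Mean field game of optimal relative investment with jump risk, \emph{Sci. China Math.} 67 (2024); arXiv:2108.00799.
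\bibitem{CDT} X. Chen, X. Deng and S.-H. Teng, Settling the complexity of computing two-player Nash equilibria, \emph{J. ACM} 56 (2009).
\bibitem{CJ} K. J. Choi and J. Jeon, Consumption inertia, peer comparisons, and downside risk, arXiv:2610.16019.
\bibitem{EY} K. Etessami and M. Yannakakis, On the complexity of Nash equilibria and other fixed points, \emph{SIAM J. Comput.} 39 (2010).
\bibitem{Fu} G. Fu, Mean field portfolio games with consumption, \emph{Math. Financ. Econ.} 17 (2023); arXiv:2206.05425.
\bibitem{HM} M. Hajiaghayi and M. Mahdavi, Sharp complexity thresholds for network Cournot competition, arXiv:2611.24931.
\bibitem{JLWZ} Y. Jiang, F. Li, Y. Wei and Z. Zheng, Mean field and N-agent games for optimal relative consumption-investment with jump risk and common noise, arXiv:2607.20845.
\bibitem{KT} R. Kannan and T. Theobald, Games of fixed rank: a hierarchy of bimatrix games, \emph{Econom. Theory} 42 (2010).
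\bibitem{Kearfott} B. Kearfott, An efficient degree-computation method for a generalized method of bisection, \emph{Numer. Math.} 32 (1979).
\bibitem{LS} D. Lacker and A. Soret, Many-player games of optimal consumption and investment under relative performance criteria, \emph{Math. Financ. Econ.} 14 (2020); arXiv:1905.11782.
\bibitem{LZ} D. Lacker and T. Zariphopoulou, Mean field and $n$-agent games for optimal investment under relative performance criteria, \emph{Math. Finance} 29 (2019).
\bibitem{LHYZ} L. Lu, R. Hu, X. Yang and Y. Zhu, Multi-agent relative investment games in a jump diffusion market with deep reinforcement learning algorithm, arXiv:2404.11967.
\bibitem{Mehta} R. Mehta, Constant rank bimatrix games are PPAD-hard, \emph{Proc. STOC}, 2014; numbering as in arXiv:1402.3350.
\bibitem{Merton} R. C. Merton, Optimum consumption and portfolio rules in a continuous-time model, \emph{J. Econom. Theory} 3 (1971).
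\bibitem{MR} J. Mor\'e and W. Rheinboldt, On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings, \emph{Linear Algebra Appl.} 6 (1973).
\bibitem{Pap} C. H. Papadimitriou, On the complexity of the parity argument and other inefficient proofs of existence, \emph{J. Comput. System Sci.} 48 (1994).
\bibitem{SSB} S. Schuldenzucker, S. Seuken and S. Battiston, The computational complexity of financial networks with credit default swaps, arXiv:1710.01578.
\bibitem{YGH} B. Yardim, A. Goldman and N. He, When is mean-field reinforcement learning tractable and relevant?, \emph{Proc. AAMAS}, 2024; arXiv:2402.05757.
\end{thebibliography}
\end{document}
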